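# Using Shallow Conditional Cutsets Without Finding Them

Claude

*Autonomous unpublished manuscript*

## Abstract

When the conditional probability tables of a Bayesian network are decision trees, instantiating one variable can delete arcs elsewhere. A *conditional cutset* exploits this by choosing each variable to instantiate in light of the earlier values, until no loops remain. Given one of depth $D$, exact inference takes at most $q^D$ calls to the polytree algorithm, where $q$ is the largest domain size. We ask whether the cutset must be found in order to be of use, and show that it need not. A deterministic algorithm, given only a network of size $n$ with rational parameters, computes the probability of evidence in time $q^{O(D)}n^{O(1)}$, where $D$ is the least depth of a conditional cutset. Neither the in-degree nor the depth of the trees is restricted. Unless FPT = W[1], no method that builds a conditional cutset and evaluates its cases achieves this bound, even for binary variables. Our algorithm needs only that the unknown cases be mutually exclusive and exhaustive; if they are merely exhaustive, inference is W[1]-hard. The constant in the exponent is large, and the bound concerns the depth of the cutset rather than its number of leaves.

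## 1 Introduction

Cutset conditioning [16] reduces inference in a Bayesian network (BN) to reasoning by cases. One instantiates enough variables to cut every loop, and solves a singly connected network for each assignment. Finding a reasonable cutset is not an obstacle: Becker and Geiger [2] construct, in polynomial time, one whose number of cases is at most the square of the optimum.

Boutilier, Friedman, Goldszmidt and Koller [5] observed that far fewer cases may suffice when the conditional probability tables (CPTs) are trees. Consider an $m\times m$ grid of variables with one extra parent $A$, a BN version of an example in [11]. Each grid variable tests $A$, and then consults its left neighbor if $A$ is true and its upper neighbor if $A$ is false. Ordinary conditioning and clustering take time exponential in $m$. So does clustering after the multiplexer transformation of [5], which only subdivides the grid. Yet either value of $A$ leaves a set of chains. In general, the variables worth instantiating depend on the values already assigned, so the cases form a tree, called a *conditional cutset*.

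A heuristic for building conditional cutsets is proposed in [5], but we know of no guarantee for it or for any replacement. Exhaustive search finds a cutset of least depth $D$ in time $n^{O(D)}$, which can be far more than the cost of using it. This raises two questions. Can a good conditional cutset be found at roughly the cost of using it? If not, does its mere existence make inference easy?

We answer the first question negatively, assuming FPT $\ne$ W[1], and the second positively. Exact inference takes time $q^{O(D)}n^{O(1)}$. In particular, for bounded domains it takes polynomial time whenever a conditional cutset of logarithmic depth exists. The algorithm has two stages. It first conditions on $O(D)$ variables, stopping when $O(D)$ families meet all remaining loops. Those families may have very large trees, so we cannot enumerate their combinations of branches. Instead we run the polytree algorithm on all combinations at once. The unknown cutset forces the messages to have low rank, and Gaussian elimination finds compact representations of them.

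The closest earlier work concerns *backdoors* for CNF formulas. Gaspers and Szeider [11] count models in fixed-parameter time when all assignments to some small set of variables leave an acyclic formula. Fomin et al. [10] decide satisfiability in time single-exponential in the size of such a set, without finding it, when clauses have bounded length. Our cutsets are adaptive, and our trees are unbounded and behave differently from clauses. We return to this comparison in the conclusion.

Section 2 gives the definitions and states the main theorem. Sections 3 and 4 describe the two stages. Section 5 proves the lower bounds, and Section 6 discusses related work and open problems.

## 2 Conditional Cutsets and Cutting Contexts

Let $\mathbf U$ be a finite set of variables, each with between $2$ and $q$ values. A *context* $\mathbf c$ assigns values to a subset $\mathbf C\subseteq\mathbf U$, and a *world* assigns values to all of $\mathbf U$. As in [5], the nodes and arcs of a decision tree are called t-nodes and t-arcs.

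**Definition 2.1:** A *factor* is a decision tree with rational numbers at its leaves. Each t-node tests a variable and has one t-arc per value, and no branch tests a variable twice. A *system* $F$ is a finite collection of factors. Its *total* is
$$\mathrm{tot}(F)=\sum_{\mathbf v\in val(\mathbf U)}\ \prod_{f\in F}f(\mathbf v).$$
Its *size* $n$ counts the values of the variables, the t-nodes, and the bits at the leaves.

A BN with CPT-trees gives a system with one factor per family: replace each leaf of the tree for $X$ by a test of $X$. To enter evidence $\mathbf e$, put zero at the new leaves that disagree with the observed value of $X$. The total is then $P(\mathbf e)$, and a posterior probability is a ratio of two totals.

We identify a branch with the context that labels it. The *reduced* factor $f(\mathbf c)$ is obtained by replacing each test of a variable in $\mathbf C$ by the subtree that $\mathbf c$ selects. The reduced factors form a system $F(\mathbf c)$ on $\mathbf U\setminus\mathbf C$. A variable is *live* in $f$ given $\mathbf c$ if $f(\mathbf c)$ tests it. Equivalently, it is outside $\mathbf C$ and lies on a branch of $f$ consistent with $\mathbf c$.

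**Definition 2.2:** Let $G(\mathbf c)$ be the bipartite graph joining each factor to its live variables. The context $\mathbf c$ is *cutting* if $G(\mathbf c)$ is a forest. A *conditional cutset* is a decision tree, with one t-arc per value, all of whose branches are cutting. A *cutting partition of width $k$* is a set of cutting contexts, each assigning at most $k$ variables, such that every world extends exactly one of them.

For a BN, contract the edge of $G(\mathbf c)$ between each uninstantiated variable and its own factor. The result is the network with two kinds of arcs deleted: those leaving $\mathbf C$, and those that the CPT-trees show to be vacuous given $\mathbf c$. Thus a context is cutting exactly when it renders the network singly connected in the sense of [5]. The set-valued t-arcs allowed there can be expanded without changing the depth or the number of cases.

The branches of a conditional cutset of depth $D$ form a cutting partition of width $D$. A partition of width $k$ has at most $q^k$ members, since each covers at least a fraction $q^{-k}$ of the worlds. Extending a context only deletes edges. Hence if $F$ has a cutting partition of width $k$, so does every reduced system $F(\mathbf d)$.

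**Theorem 2.3:** *There is a deterministic algorithm that, given only a system $F$, computes $\mathrm{tot}(F)$ exactly in time $q^{O(k)}n^{O(1)}$, where $k$ is the least width of a cutting partition. In particular, in a BN with CPT-trees and rational parameters, $P(\mathbf e)$ can be computed in time $q^{O(D)}n^{O(1)}$, where $D$ is the least depth of a conditional cutset.*

The first stage rests on a simple property of trees: instantiating a variable does not disturb the tests above it. Define the *list* of a factor to be its variables, in order of first appearance in a preorder traversal.

**Proposition 2.4:** *If an initial segment of the list of $f$ contains no variable of $\mathbf C$, then every variable in that segment is live in $f$ given $\mathbf c$.*

**Proof:** Take the first t-node that tests such a variable. Its ancestors test variables that come earlier in the list. None of these is in $\mathbf C$, so the t-node survives in $f(\mathbf c)$. ∎

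## 3 Conditioning Down to a Few Families

Call a set of factors a *hub set* if deleting it from $G=G(\emptyset)$ leaves a forest. We show how to find either a small hub set, or a weighting of the variables under which every short cutting context has a constant share of the weight.

Approximation algorithms for ordinary cutsets weight a variable by its degree. Here degree is a poor guide, since a variable can delete many arcs that do not touch it. However, if it deletes arcs in many factors, then it is shared by many lists. The variables ahead of it in those lists stay live, so they cannot be shared much without forming loops. This suggests weighting the first few shared variables of each list.

### 3.1 Balancing the Lists

There is a circularity to resolve, because what counts as shared depends on how far the other lists are read. Suppose we choose a prefix of each of several lists. Call a variable *shared* if it lies in at least two of the chosen prefixes.

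**Lemma 3.1:** *Given $r$ lists without repeated entries and a constant $\ell$, we can choose prefixes in polynomial time so that every prefix has at most $\ell+1$ shared variables, and every proper prefix has at least $\ell$.*

**Proof:** Let the *count* of a list be the number of shared variables in its prefix. Start with empty prefixes, and make the following moves as long as one is possible.

- If a count is at least $\ell+2$, drop the last variable of that prefix.
- If a count is at most $\ell-1$ and the prefix is proper, append the next variable.

When no move is possible, the prefixes are as required.

Let $\Phi$ be the sum of the distances from the counts to the set $\{\ell,\ell+1\}$. Initially $\Phi=\ell r$. If the variable moved lies in no other prefix, no count changes. Otherwise the mover's distance falls by one, and at most one other count changes, by one and in the same direction. So $\Phi$ never increases.

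Call a list *high* if its count is at least $\ell+1$, and *low* otherwise. A move never changes the status of the mover. If a move changes some count but leaves $\Phi$ fixed, the other affected list has moved away from $\{\ell,\ell+1\}$, so its status does not change either. Only high lists shrink and only low lists grow. While $\Phi$ is constant, each prefix therefore moves in one direction, and the number of moves is at most the total length of the lists. Since $\Phi$ decreases at most $\ell r$ times, the process takes polynomial time. ∎

### 3.2 Weighting the Variables

For a weighting $w$ of the variables, write $w(\mathbf C)=\sum_{X\in\mathbf C}w(X)$. Put $\gamma=15730$; we have made no attempt to reduce this constant.

**Theorem 3.2:** *Given a system and an integer $k\ge1$, we can find in polynomial time either*

*(a) a hub set of fewer than $78k$ factors, or*

*(b) nonnegative integer weights $w$ such that every cutting context $\mathbf c$ with $|\mathbf C|\le k$ satisfies $w(\mathbf C)>0$ and $w(\mathbf C)\ge w(\mathbf U)/\gamma$.*

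**Proof:** The *cycle rank* of a graph is its number of edges, minus its number of vertices, plus its number of components. It equals the least number of edge deletions that leave a forest.

*Step 1: a subgraph with many cycles.* We grow a subgraph $H$ of $G$ that is a union of cycles and in which every factor has degree at most four. Initially $H$ is empty. Let $\mu$ be its cycle rank, $p$ its number of components, and $W$ its set of vertices of degree at least three. Since all degrees are at least two,
$$|W|\le\sum_{u\in W}(\deg_H u-2)=2(\mu-p).\tag{1}$$

Let $M$ consist of the factors in $W$, together with at most $\mu$ factors that meet all cycles of $H$. The latter are found by repeatedly deleting a factor on a cycle. Then $|M|\le3\mu$.

While $\mu<26k$, look for a cycle in $G-M$. If there is none, return $M$ for (a). Otherwise add the cycle to $H$. It was not contained in $H$, so $\mu$ increases. Its factors had degree at most two in $H$, so they now have degree at most four. We may thus assume that $\mu\ge26k$.

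*Step 2: pieces and weights.* Each component of $H-W$ is either a path with exactly two edges to $W$, or a cycle that is a whole component of $H$. We partition the factors of $H$ into *pieces*. A factor in $W$ is a piece by itself. The factors of a component of $H-W$, if there are any, form a piece, ordered along the path or cycle. Consecutive factors of a piece test a common variable.

By (1), the degrees in $W$ sum to at most $6(\mu-p)$, so there are at most $3(\mu-p)$ paths. The number $r$ of pieces therefore satisfies
$$r\le2(\mu-p)+3(\mu-p)+p\le5\mu.$$

The list of a piece is the concatenation of the lists of its factors, keeping only the first occurrence of each variable. Apply Lemma 3.1 to these lists with $\ell=120$. For a shared variable $X$, let $w(X)$ be the number of prefixes containing it. Give all other variables weight zero. Then
$$w(\mathbf U)\le121r\le605\mu.\tag{2}$$

This completes the construction. For the analysis, fix a cutting context $\mathbf c$ with $|\mathbf C|\le k$. Say that a piece is *hit* if its list meets $\mathbf C$. The *free part* of a list is the segment before its first variable in $\mathbf C$, or the whole list if there is none.

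*Step 3: at least $\mu/3$ pieces are hit.* All cycles of $H$ through the factors of a given piece can be destroyed by deleting at most three edges. Three suffice for a factor in $W$, and one suffices for any other piece. If fewer than $\mu/3$ pieces were hit, some cycle of $H$ would avoid all factors of hit pieces. Its factors would test no variable of $\mathbf C$, so it would survive in the forest $G(\mathbf c)$, which is impossible.

*Step 4: free parts overlap little.* Call a pair $(P,X)$ an *overlap* if $X$ lies in the free part of the piece $P$ and in the free part of another piece. We claim that there are at most $20\mu$ overlaps.

An unhit piece forms one *block*. For a hit piece $f_1,f_2,\dots$, let $f_j$ be its first factor that tests a variable of $\mathbf C$. It forms the blocks $\{f_j\}$ and, if $j>1$, $\{f_1,\dots,f_{j-1}\}$. By Proposition 2.4, every variable in the free part of a piece is live in some factor of one of its blocks. Each block, with its live variables, spans a connected subgraph of $G(\mathbf c)$. Different blocks have different factors, so these subgraphs are edge-disjoint.

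Let $J$ be the bipartite graph joining each block to its live variables. A cycle of $J$ would expand, through the subgraphs of its blocks, to a nonempty closed trail in $G(\mathbf c)$. Hence $J$ is a forest. Let $e$ be the number of edges of $J$ at variables of degree at least two. These edges involve at most $e/2$ variables and $2r$ blocks. Thus $e\le e/2+2r$, so $e\le4r\le20\mu$. Distinct overlaps give distinct edges of this kind, which proves the claim.

*Step 5: many prefixes reach $\mathbf C$.* Call a hit piece *early* if its chosen prefix meets $\mathbf C$, and *late* otherwise. Suppose there are $a$ early and $b$ late pieces.

The prefix of a late piece is proper and lies in its free part. So there are at least $120b$ pairs $(P,X)$ with $P$ late and $X$ a shared variable in its prefix. At most $20\mu$ of them are overlaps. For any other such pair, $P$ is the only piece with $X$ in its free part, so $X$ determines the pair. Moreover, $X$ lies in the prefix of another piece but outside its free part, and that piece must be early. The early prefixes contain at most $121a$ shared variables. Therefore
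$$120b\le20\mu+121a.$$
Step 3 gives $b\ge\mu/3-a$. It follows that $241a\ge20\mu$, and so $a>\mu/13$.

Choose a variable of $\mathbf C$ in each early prefix. An unshared variable is chosen at most once, so at most $k\le\mu/26$ choices are unshared. Each other choice contributes one to $w(\mathbf C)$. Hence $w(\mathbf C)\ge\mu/26$, and (b) follows from (2), since $26\cdot605=\gamma$. ∎

### 3.3 The Conditioning Tree

The weights do not identify any single variable that belongs to every short cutting context. We therefore let them accumulate along each branch, using the local-ratio method [1]. Every variable begins with one unit of *credit*. Starting from $\mathbf d=\emptyset$, we proceed recursively.

1. Apply Theorem 3.2 to $F(\mathbf d)$. If it returns a hub set, make $\mathbf d$ a leaf. If it returns $w=0$, report failure.
2. Among the variables of positive weight, choose $X$ to minimize $\varepsilon=\mathrm{credit}(X)/w(X)$.
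3. Subtract $\varepsilon w(Y)$ from the credit of every uninstantiated variable $Y$.
4. Create a t-node testing $X$. For each value $x$, continue with $\mathbf d\cup\{X=x\}$ and a separate copy of the credits.

**Theorem 3.3:** *Suppose that every world extends some cutting context with at most $k$ variables, where $k\ge1$. Then the procedure does not fail, and spends polynomial time per t-node. It produces a tree of depth at most $\gamma k$, with a hub set of fewer than $78k$ factors for $F(\mathbf d)$ at every leaf $\mathbf d$.*

**Proof:** Let $\mathbf d$ be any context reached. Choose a world extending $\mathbf d$, and a cutting context $\mathbf c$ contained in that world with $|\mathbf C|\le k$. At every stage $\mathbf d'$ on the path to $\mathbf d$, the part of $\mathbf c$ not yet instantiated is cutting for $F(\mathbf d')$. So the weights are never all zero, and at least a fraction $1/\gamma$ of each subtraction is taken from $\mathbf C$.

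Credits stay nonnegative, so at most $k$ units are taken from $\mathbf C$ along the path. Hence at most $\gamma k$ units are taken in all. Every instantiated variable has lost a full unit, which bounds the depth. Each round multiplies the common denominator of the credits by one integer weight, so their bit lengths remain polynomial. ∎

## 4 Exploiting Low Rank in Probabilistic Inference

It remains to compute the total of a system with a hub set $f_1,\dots,f_K$. Let $T_i$ be the set of branches of $f_i$, and let $T=T_1\times\dots\times T_K$. Fixing $t=(t_1,\dots,t_K)\in T$ turns the hubs into evidence on a forest, but there may be as many as $n^K$ such tuples. We will treat each polytree message as a single function on $T$.

### 4.1 The Rank of the Messages

A *product function* on $T$ has the form $u_1(t_1)\cdots u_K(t_K)$. We use three kinds of indicator functions:

- $\chi(t)=1$ if $t_1,\dots,t_K$ are mutually consistent;
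- $\lambda_{X,x}(t)=1$ if no $t_i$ gives $X$ a value other than $x$;
- $\nu_X(t)=1$ if no $t_i$ mentions $X$.

The last two are product functions.

Let $\mathbf Y$ be a set of variables, $S$ a set of non-hub factors that test only variables in $\mathbf Y$, and $\mathbf a$ a context on a subset of $\mathbf Y$. Define
$$\Psi[\mathbf Y,S,\mathbf a](t)=\chi(t)\sum_{\substack{\mathbf y\in val(\mathbf Y)\\ \mathbf y\supseteq\mathbf a}}\ \prod_{X\in\mathbf Y}\lambda_{X,y_X}(t)\prod_{g\in S}g(\mathbf y).$$
Every world follows exactly one branch of each hub. So, if $S_0$ is the set of all non-hub factors,
$$\mathrm{tot}(F)=\sum_{t\in T}\ \prod_{i=1}^K f_i(t_i)\cdot\Psi[\mathbf U,S_0,\emptyset](t).\tag{3}$$

**Lemma 4.1:** *Suppose that $F$ has integer leaves and a cutting partition of width $k$. Let $f_1,\dots,f_K$ be any of its factors, whether or not they form a hub set. Then every $\Psi[\mathbf Y,S,\mathbf a]$ is a sum of at most $R=(2q)^k(q+1)^K$ integer-valued product functions.*

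**Proof:** We first write $\Psi$ as a sum over worlds. Fix a default value for each variable. Put $\phi_{X,x}=\lambda_{X,x}$ if $X\in\mathbf Y$ or $x$ is the default, and $\phi_{X,x}=\lambda_{X,x}-\nu_X$ otherwise. If the $t_i$ disagree on $X$, then $\phi_{X,x}(t)=0$ for all $x$. If they do not, and $X\notin\mathbf Y$, then $\sum_x\phi_{X,x}(t)=1$. Consequently
$$\Psi[\mathbf Y,S,\mathbf a](t)=\sum_{\substack{\mathbf v\in val(\mathbf U)\\ \mathbf v\supseteq\mathbf a}}\ \prod_{X\in\mathbf U}\phi_{X,v_X}(t)\prod_{g\in S}g(\mathbf v).$$

Split this sum among the at most $q^k$ contexts of the partition, and fix one such context $\mathbf c$ that is consistent with $\mathbf a$. Its contribution vanishes unless every $t_i$ is consistent with $\mathbf c$. The indicator of that condition is a product function, so we may restrict attention to such $t$. For $X\in\mathbf C$, the term $\phi_{X,c_X}$ is now either $1$ or $1-\nu_X$. The product of these terms is a sum of at most $2^k$ product functions.

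Let $\Xi(t)$ be the remaining sum, over the variables outside $\mathbf C$. It suffices to write $\Xi$ as a sum of $(q+1)^K$ product functions. Consider the forest $G(\mathbf c)$, keeping only the factors in $S\cup\{f_1,\dots,f_K\}$. Give each edge at a variable $X$ an index ranging over $val(X)\cup\{*\}$, and give each vertex a local term as follows.

- At $f_i$, the term indicates that each incident index equals the value that $t_i$ gives the corresponding variable, or $*$ if $t_i$ does not mention it.
- At $g\in S$, the term is $g(\mathbf c)$ evaluated at the incident indices, or zero if one of them is $*$.
- At a variable $X$, the term is the sum of $\phi_{X,x}$ over the values $x$ that are consistent with $\mathbf a$ and equal to every index on an edge from $X$ to $S$.

The last term depends only on the indices at $X$. Indeed, $\phi_{X,x}(t)$ is determined by what each $t_i$ says about $X$, and a branch consistent with $\mathbf c$ can mention $X$ only if $X$ is live in its factor. Thus $\Xi(t)$ is the sum, over all indices, of the product of the local terms. The branch $t_i$ occurs only in the term at $f_i$.

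As long as two of $f_1,\dots,f_K$ are connected in the forest, cut an edge on the path between them. After at most $K$ cuts, each component contains at most one of them. For each assignment to the indices of the cut edges, the sum factors over the components and is a product function. There are at most $(q+1)^K$ such assignments. ∎

### 4.2 Passing the Messages

The decomposition in Lemma 4.1 depends on the partition, which we do not know. We use instead a representation that can be minimized without it. A *tensor train* [15] for a function $h$ on $T$ is an expression
$$h(t)=M_1(t_1)M_2(t_2)\cdots M_K(t_K).$$
Here $M_i(t_i)$ is a matrix whose shape depends only on $i$; the first has one row and the last has one column. The *dimension* of the train is the largest side of these matrices. The following standard facts hold over any field.

1. Product functions have dimension one. Sums and pointwise products of trains are formed by direct sums and Kronecker products, which at most add and multiply the dimensions.
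2. A weighted sum $\sum_t h(t)\prod_iu_i(t_i)$ is the product of the $K$ matrices $\sum_{t_i}u_i(t_i)M_i(t_i)$.
3. A train can be converted to an equivalent one of least dimension, with a number of field operations polynomial in its size.

The third fact is the minimization of weighted automata [19]. A sweep from the left restricts each intermediate space to the span of the rows $M_1(t_1)\cdots M_j(t_j)$, and a sweep from the right does the same for the columns. Afterwards the $j$th space has dimension equal to the rank of the matrix $h(t_1,\dots,t_j\,;\,t_{j+1},\dots,t_K)$, which is a lower bound for every train.

**Theorem 4.2:** *There is a deterministic algorithm that computes $\mathrm{tot}(F)$ exactly, given $F$ and a hub set of $K$ factors. If $F$ has a cutting partition of width $k$, it runs in time $q^{O(k+K)}n^{O(1)}$.*

**Proof:** Clear the denominators of each factor. The total is then an integer with polynomially many bits. We compute it modulo polynomially many small primes and recover it by Chinese remaindering. Lemma 4.1 remains valid modulo each prime. We represent all functions by trains and minimize after every operation. It suffices to compute the function $\Psi$ in (3) with polynomially many operations, each of whose results has a train of dimension at most $nR$.

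We first compute $\chi$. Let $\chi_j$ indicate that $t_1,\dots,t_j$ are mutually consistent. This is $\Psi[\emptyset,\emptyset,\emptyset]$ for the factors $f_1,\dots,f_j$, so it has dimension at most $R$. We have $\chi_1=1$ and $\chi_j=\chi_{j-1}\theta_j$, where $\theta_j$ indicates that $t_j$ is consistent with each earlier $t_i$. The function $\theta_j$ is an explicit sum of at most $n$ product functions, one for each value of $t_j$.

Next, delete the hubs from $G$, and root each component of the resulting forest at a variable. (A factor with no variables is a constant and is multiplied in at the end.) For a variable $X$, a value $x$ and a child $g$ of $X$, compute from the leaves upward
$$\alpha_{X,x}=\chi\,\lambda_{X,x}\prod_{g\text{ child of }X}\beta_{g,x},\qquad
\beta_{g,x}=\sum_{\mathbf b}g(\mathbf b)\,\chi\,\lambda_{X,x}\prod_{Y\text{ child of }g}\ \sum_y\alpha_{Y,y}.$$
Here $\mathbf b$ ranges over the branches of $g$ consistent with $X=x$, and $y$ ranges over the values of $Y$ consistent with $\mathbf b$.

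Since $\chi$ and $\lambda_{X,x}$ take only the values $0$ and $1$,
$$\Psi[\mathbf Y,S,\mathbf a]\cdot\Psi[\mathbf Y',S',\mathbf a']=\Psi[\mathbf Y\cup\mathbf Y',S\cup S',\mathbf a\cup\mathbf a']\tag{4}$$
whenever $S$ and $S'$ are disjoint and each variable in $\mathbf Y\cap\mathbf Y'$ is assigned the same value by both $\mathbf a$ and $\mathbf a'$. Also, $\chi\lambda_{X,x}=\Psi[\{X\},\emptyset,X=x]$.

By induction, $\alpha_{X,x}=\Psi[\mathbf Y,S,X=x]$, where $\mathbf Y$ and $S$ are the variables and factors in the subtree at $X$. The same holds for $\beta_{g,x}$, using $X$ together with the subtree at $g$, because every assignment follows exactly one branch of $g$. Each inner sum over $y$ either fixes $Y$ or sums it out, so it too is of the form $\Psi$. By (4), so is every partial product. Every partial sum is a linear combination of at most $n$ such functions. Lemma 4.1 therefore bounds all minimized dimensions by $nR$.

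Finally, multiply $\chi$ by $\sum_x\alpha_{X,x}$ for each root $X$, and by the constant factors. Equation (4) applies again, and the result is $\Psi[\mathbf U,S_0,\emptyset]$. The second fact about trains evaluates (3). The partition was used only to bound the running time. ∎

**Proof of Theorem 2.3:** Suppose first that we know $k$, which we may take to be at least one. Build the tree of Theorem 3.3. It has at most $q^{\gamma k}$ leaves, and $\mathrm{tot}(F)$ is the sum of $\mathrm{tot}(F(\mathbf d))$ over its leaves $\mathbf d$. Each $F(\mathbf d)$ has a cutting partition of width $k$ and a known hub set of fewer than $78k$ factors. Theorem 4.2 gives the required bound.

When $k$ is unknown, interleave the runs for $k=1,\dots,n$, discarding any that fail. A run that finishes gives the correct total whatever value of $k$ it used, so we return the first answer. ∎

## 5 The Limits of Cutset Construction

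Under the Exponential Time Hypothesis, the exponent in Theorem 2.3 cannot be $o(D)$. To see this, encode a 3-CNF formula with a root for each variable and an observed child for each clause; the roots form a cutset. We now show that the bound cannot be attained by conditioning alone, and that mutual exclusiveness of the cases is needed. All variables in this section are binary, and unspecified probabilities are $1/2$. See [7] for the classes FPT and W[1].

### 5.1 Finding the Cases

We use a theorem of Karthik, Laekhanukit and Manurangsi [13]. Let $\tau$ and $\rho$ be computable functions. Unless FPT = W[1], no algorithm running in time $\tau(k)m^{O(1)}$ can find a dominating set of size at most $\rho(k)$ in every $m$-vertex graph that has one of size $k$.

Given a graph $\Gamma$ on $\{1,\dots,m\}$, let $u_0$ be the all-zero string of length $m$. For $j\ge1$, let $u_j$ be the characteristic string of the closed neighborhood of $j$. The network $B_\Gamma$ has roots $Z_i$ and $Y_i$ and a node $Y_i'$ whose tree tests $Y_i$, for each $i\le m$. It has one further node $X$.

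The tree for $X$ reads $Z_1,\dots,Z_m$ in order, stopping once the values read are not a prefix of any of $u_0,\dots,u_m$. After reading $u_0$, it reads $Y_1,\dots,Y_m$, stopping at the first $1$. After any other $u_j$, it reads $Y_1',\dots,Y_m'$ in the same way. The network has polynomial size, and its only loops are the triangles $\{Y_i,Y_i',X\}$.

**Lemma 5.1:** *If $\Gamma$ has a dominating set of size $k$, then $B_\Gamma$ has a conditional cutset of depth $k$. Conversely, from a cutting context that assigns only zeros, to $j$ variables, we can obtain in polynomial time a dominating set of size at most $j$.*

**Proof:** Instantiate the $Z_i$ in a dominating set. If all are zero, every $u_j$ with $j\ge1$ is contradicted, and the arcs $Y_i'\to X$ are vacuous. Otherwise $u_0$ is contradicted, and the arcs $Y_i\to X$ are vacuous. Either way, all triangles are cut.

For the converse, if $j\ge m$ we take all vertices. Otherwise, for some $i$, neither $Y_i$ nor $Y_i'$ is instantiated. The arcs $Y_i\to Y_i'$ and $Y_i\to X$ remain, so $Y_i'\to X$ must be vacuous. Hence the context contradicts each of $u_1,\dots,u_m$, and its $Z$-variables form a dominating set. ∎

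**Theorem 5.2:** *Unless FPT = W[1], no algorithm outputs a conditional cutset, of any depth, for every binary BN with CPT-trees in time $2^{O(D)}n^{O(1)}$, where $D$ is the least depth of a conditional cutset.*

**Proof:** Suppose an algorithm does so within $(2^Dn)^a$ steps. Let $\Gamma$ have a dominating set of size $k$, and let $n_0$ be the size of $B_\Gamma$. Take $h=\lceil(\log_2n_0)/k\rceil$ disjoint copies of $B_\Gamma$. For this network $D\le hk$ and $n=hn_0\le2^{2hk}$. The algorithm therefore stops within
$$2^{3ahk}\le(2^kn_0)^{3a}$$
steps, and its output has at most $2^{3ahk}$ leaves.

Call a copy *quiet* on a path of the output if all tests of its variables on that path are answered $0$. Let $\kappa$ be the least number of tests made in a quiet copy, over all complete branches. Each branch is cutting for each copy, so Lemma 5.1 yields a dominating set of size at most $\kappa$.

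Label each t-node and leaf with the product, over the copies that are quiet so far, of $\max(1,\kappa+1-j)$. Here $j$ is the number of tests made so far in that copy. The root has label $(\kappa+1)^h$, and every leaf has label $1$. A test in a quiet copy with $j<\kappa$ replaces the term $\kappa+1-j$ by $\kappa-j$ in one child and by $1$ in the other. Any other test leaves the label unchanged in both children. So each label is at most the sum of the labels of the children, and there are at least $(\kappa+1)^h$ leaves.

It follows that $\kappa<2^{3ak}$. We have found a dominating set of size less than $2^{3ak}$ in time $2^{O(k)}m^{O(1)}$, which by [13] implies FPT = W[1]. ∎

The theorem also covers heuristics that choose variables on-line and never store the cutset, since evaluating the cases traverses the whole tree.

### 5.2 Overlapping Cases

Theorem 3.3 assumes only that every world extends *some* short cutting context. It is natural to hope that this is enough for inference.

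**Theorem 5.3:** *Deciding whether $P(\mathbf e)>0$ is W[1]-hard with parameter $k$, on binary BNs with CPT-trees in which every world extends a cutting context with at most $k$ variables.*

**Proof:** We reduce from finding a clique of size $h$ in a graph on $\{1,\dots,m\}$. Encode vertex $j$ by the string $1^{j-1}0^{m-j}$. For each $i\le h$, create a node $X_i$ and roots $Z_{i,1},\dots,Z_{i,m-1}$. For $i<i'$ and each pair of vertices $j,j'$ that are equal or nonadjacent, create a root $Y_{(i,j),(i',j')}$.

The tree for $X_i$ reads its $Z$-variables in order, and rejects once the values are not a prefix of a code. After the code of $j$, it reads every $Y$-variable that has $(i,j)$ as an index. It requires the value $0$ if $(i,j)$ is the first index and $1$ if it is the second, and rejects at the first failure. Set $P(X_i=1)$ to $0$ at rejecting leaves and to $1$ at the others. The evidence $X_1=\dots=X_h=1$ has positive probability exactly when there is a clique of size $h$.

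Given a world, let $j_i$ be the position of the first zero among the $Z$-variables of $X_i$, or $m$ if there is none. Instantiate $Z_{i,j_i-1}$ and $Z_{i,j_i}$, where they exist. The only code consistent with these values is that of $j_i$. Also instantiate every existing variable $Y_{(i,j_i),(i',j_{i'})}$. Each remaining root now has at most one nonvacuous outgoing arc, and the $X_i$ have no children. The context is therefore cutting, and it has at most $2h+\binom h2$ variables. ∎

In this network the factors of $X_1,\dots,X_h$ form a hub set. Thus a small hub set alone does not make inference fixed-parameter tractable, unless FPT = W[1].

## 6 Concluding Remarks

We have shown that a shallow conditional cutset makes exact inference tractable even when, assuming FPT $\ne$ W[1], no conditional cutset can be built within the same time bound. The cutset appears only in the analysis. Its individual branches limit the amount of conditioning, and the fact that they partition the worlds limits the rank of the messages.

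Other algorithms exploit context-specific independence directly, notably contextual variable elimination [17]; we know of no bound for them in terms of conditional cutsets. For CNF formulas, the counterparts of conditional cutsets and of overlapping cases are backdoor trees [18] and backdoor DNFs [14]. Backdoor depth also allows splitting into components, and is approximated for Horn and Krom formulas in [9]. Recent work on backdoor sets to forests and to bounded treewidth includes [4, 8]. Formulas and trees differ in two ways. A satisfied clause disappears entirely, while a tree keeps the tests above an instantiated variable. In addition, a few clauses meeting all loops can be handled by dynamic programming, whereas Theorem 5.3 shows that a few trees cannot.

Several of our techniques have antecedents. Gaspers and Szeider [11] use the observation that variables which destroy many cycles tend to form cycles among themselves. The subgraph in Theorem 3.2 follows the idea of Simonovits's proof of the Erdős–Pósa theorem [20]. The moves in Lemma 3.1 were suggested by proposal algorithms for stable roommates [21]. Using low rank in place of an unknown decision tree is familiar from learning theory [3], and rank-based representations are studied in knowledge compilation [6]. The network in Lemma 5.1 adapts the standard encoding of set cover as a decision-tree problem; see [12].

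Three questions remain open. First, our constant is much too large for practical use, and we do not know how closely the factor of two for ordinary cutsets [2] can be approached. Second, the minimization of trains uses subtraction, so the method does not directly give most probable explanations. Finally, an unbalanced conditional cutset can have far fewer than $q^D$ leaves. We have not shown that inference is polynomial in $n$ and the least number of leaves, and this seems to us the most interesting next step.
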